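# ON THE UNIVERSALITY OF ACTIVE LEARNING BY UNCERTAINTY SAMPLING IN CLASSIFICATION OF HIGH-DIMENSIONAL NON-GAUSSIAN MIXTURE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Uncertainty sampling saves labels by querying the points on which the current classifier is undecided. Its exact high-dimensional error has been described for Gaussian mixtures queried in a few large batches. We prove that, for smooth convex losses, the same equations give the error when the whitened noise has i.i.d. coordinates of *any* law with a finite fourth moment. The law may be discrete, skewed or heavy-tailed. The result holds simultaneously at all rounds of every batch schedule, down to one label per round. We require that no single coordinate carry a fixed share of the signal, and we show that this requirement cannot be dropped. The main tool is a coupling that turns a selected non-Gaussian sample into a translate of an unselected one, with errors that stay small over a number of rounds proportional to the dimension.

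***Index Terms—*** Active learning, uncertainty sampling, universality, high-dimensional asymptotics

## 1. INTRODUCTION

When labels are expensive, a learner may try to choose which ones to buy [1]. Uncertainty sampling [2] does so by fitting a classifier, querying points close to its decision boundary, and fitting again. It can do better or worse than random sampling, so a useful theory has to compute its error exactly.

Mai, Avestimehr, Ortega and Soltanolkotabi [3] gave such a formula for a stream of Gaussian mixture data, with every batch comparable in size to the dimension. Their paper defers the proof. Cui and Lu [4] proved exact asymptotics for two successive risk minimizations on a common pool of Gaussian mixture data. Celentano et al. [5] established a state evolution for successive saddle-point updates on a Gaussian matrix. For point-by-point selection, [6] studies one-pass gradient descent and [7] studies the spectrum of the selected design. All these works assume Gaussian features.

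In passive learning, Gaussian formulas often remain valid for other distributions [8, 9]. Those results concern independent samples, whereas here the law of each sample depends on all earlier ones. A Gaussian vector can be conditioned on its score by translating it along the classifier. A vector with binary coordinates cannot be translated at all. Moreover, selection feeds the classifier back into the data. A small departure from Gaussian behavior, such as weight building up on a few coordinates, might therefore grow from round to round.

We show that this does not happen. We prove the formula of [3, Theorem 1] without the Gaussian assumption and without any lower bound on the size of the query batches. The central new step is Lemma 4, which imitates a translation by resampling a few coordinates. The error caused by the large coordinates of the classifier is only linear in their norm, and this lets a Gronwall argument close.

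Several other ingredients are adapted from earlier work. Tree expansions and polynomial approximation come from the universality theory of message passing [10, 11], and Gaussian conditioning comes from [12]. Our Hilbert space formulation is related to those of [5, 13] and to the limiting description of a Gaussian matrix in [14].

Section 3 states the result and Section 4 discusses its consequences. The proofs are in the Appendix.

## 2. PROBLEM SETUP

Observations $\mathbf x\in\mathbb R^p$ and labels $y$ follow the model

$$y\sim\mathrm{Unif}\{-1,1\},\qquad \mathbf x=y(\boldsymbol\mu+\boldsymbol\Sigma^{1/2}\mathbf g),\tag{1}$$

where $\boldsymbol\Sigma\succ0$ and $\mathbf g$ is independent of $y$. For symmetric $\mathbf g$ this is the model $\mathbf x=y\boldsymbol\mu+\boldsymbol\Sigma^{1/2}\mathbf g$, and for Gaussian $\mathbf g$ it is that of [3]. We write

$$u=\boldsymbol\mu^{\mathsf T}\boldsymbol\Sigma^{-1}\boldsymbol\mu,\qquad \mathrm{Err}(\mathbf w)=\mathbb P(y\mathbf w^{\mathsf T}\mathbf x\le0\mid\mathbf w).$$

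The standard normal density and upper tail are $\varphi$ and $Q$.

> **Algorithm 1** Confidence-based sampling [3], with an optional ridge term
>
> **Input:** batch sizes $n_0,\dots,n_T\ge1$, query set $\mathcal A\subset\mathbb R$, losses $\ell_{kj}$, and $\lambda\ge0$.
>
> For $k=0,\dots,T$:
> 1. If $k=0$, label $n_0$ fresh observations. Otherwise label the first $n_k$ fresh observations with $\mathbf x^{\mathsf T}\mathbf w_{k-1}\in\mathcal A$.
> 2. Let $\mathbf w_k$ minimize $\ \frac1p\sum_{j\le k}\sum_{i\in\text{batch }j}\ell_{kj}(y_i\mathbf x_i^{\mathsf T}\mathbf w)+\frac\lambda2\mathbf w^{\mathsf T}\boldsymbol\Sigma\mathbf w$.

Uncertainty sampling is the case where $\mathcal A$ is an interval centered at $0$. Put $\alpha_k=n_k/p$, $t_k=\alpha_0+\dots+\alpha_k$ and $t_{-1}=0$. The number of rounds and the batch sizes may depend arbitrarily on $p$, subject to the first assumption below.

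**Assumption 1** (Data and budget). *The coordinates of $\mathbf g$ are i.i.d. from a fixed law with mean $0$, variance $1$ and finite fourth moment. As $p\to\infty$, $u$ stays in a compact subset of $(0,\infty)$ and*

$$\|\boldsymbol\Sigma^{-1/2}\boldsymbol\mu\|_\infty\to0.\tag{2}$$

*All of $t_0,\dots,t_T$ lie in a fixed interval $I=[\alpha_-,\alpha_+]\subset(0,\infty)$.*

**Assumption 2** (Query set and losses). *The set $\mathcal A$ and the number $\lambda$ are fixed. The set $\mathcal A$ is Borel, with positive Lebesgue measure and a boundary of measure zero. We have $\ell_{kj}=\ell(\cdot\,;t_k,t_{j-1})$ for a fixed family of nonnegative, convex, differentiable functions $\ell(\cdot\,;t,\tau)$, $t\in I$, $\tau\in\{0\}\cup I$. They satisfy $\ell(0;t,\tau)\le L$, $\ell'(0;t,\tau)\ne0$ and*

$$|\ell'(h;t,\tau)-\ell'(\tilde h;\tilde t,\tilde\tau)|\le L|h-\tilde h|+L(1+|h|)(|t-\tilde t|+|\tau-\tilde\tau|).$$

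*If $\lambda=0$, then $\alpha_->1$ and $\ell(\cdot\,;t,0)$ is strongly convex on each bounded interval, uniformly in $t$.*

This covers the square and logistic losses, with targets and weights that may depend on the round and on the batch. With $\lambda>0$ it also covers the Huber and squared hinge losses. It does not cover the hinge, absolute and exponential losses, which are also listed in [3].

## 3. MAIN RESULTS

### 3.1. System of Equations

Let $a(s)=\frac12(1_{\mathcal A}(s)+1_{\mathcal A}(-s))$. For $\theta=(m,\sigma)$, let $\pi_\theta$ be the law with density proportional to $a(m+\sigma\xi)\varphi(\xi)$.

The unknowns are indexed by $0,\dots,T$. They are a vector $\mathbf m$, a matrix $\mathbf S\succ0$, and a lower triangular matrix $\boldsymbol\Phi$ with positive diagonal. Put $\sigma_k=\sqrt{S_{kk}}$ and $\mathbf K=\boldsymbol\Phi^{-1}$. The scores of a fresh point selected as in batch $j$ are $\mathbf r^0\sim\mathcal N(\mathbf m,\mathbf S)$ and

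$$\mathbf r^j=\mathbf m+\xi_j\,\mathbf S_{\cdot,j-1}/\sigma_{j-1}+\boldsymbol\zeta_j\qquad(j\ge1).\tag{3}$$

Here $\xi_j\sim\pi_{(m_{j-1},\sigma_{j-1})}$ and $\boldsymbol\zeta_j\sim\mathcal N(0,\mathbf S-\mathbf S_{\cdot,j-1}\mathbf S_{j-1,\cdot}/\sigma_{j-1}^2)$ are independent. Define $\mathbf c^j$ by $c^j_k=0$ for $k<j$ and

$$c_k^j=-\ell_{kj}'\Big(r_k^j+\sum_{l\le k}K_{kl}c_l^j\Big)\qquad(k\ge j).\tag{4}$$

Since $K_{kk}>0$, each step of this recursion has one solution. With $\bar{\mathbf c}=\sum_j\alpha_j\mathbb E\mathbf c^j$, the system is

$$\begin{aligned}\boldsymbol\Phi\mathbf m&=u\bar{\mathbf c},\\ \boldsymbol\Phi\mathbf S\boldsymbol\Phi^{\mathsf T}&=u\bar{\mathbf c}\bar{\mathbf c}^{\mathsf T}+\textstyle\sum_j\alpha_j\mathbb E[\mathbf c^j\mathbf c^{j\mathsf T}],\\ (\lambda\mathbf I-\boldsymbol\Phi)\mathbf S&=\textstyle\sum_j\alpha_j\mathbb E[\mathbf c^j(\mathbf r^j-\mathbf m)^{\mathsf T}].\end{aligned}\tag{5}$$

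For $\lambda=0$ and symmetric $\mathcal A$, these are equations (6)–(8) of [3], with the proximal step read as the recursion (4). They do not involve the law of $\mathbf g$.

### 3.2. Precise Performance

The classifiers must stay away from zero and infinity. This may be checked on the equations or, in the manner of [3], assumed of the algorithm.

**Assumption 3** (Well-posedness). *There are constants $0<\sigma_-<\sigma_+$ for which one of the following holds.*

*(i) For large $p$, system (5) has a solution with all $\sigma_k\in[\sigma_-,\sigma_+]$.*

*(ii) With probability tending to one, all $\mathbf w_k$ exist and $|\boldsymbol\Sigma^{1/2}\mathbf w_k|\in[\sigma_-,\sigma_+]$.*

**Theorem 1** (Universal performance of confidence-based sampling). *Let Assumptions 1–3 hold. For large $p$, system (5) has a solution, and all its solutions share the same $(\mathbf m,\mathbf S)$. With probability tending to one, Algorithm 1 terminates and all its minimizers are unique. In probability,*

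$$\max_{k,j\le T}\Big(|\boldsymbol\mu^{\mathsf T}\mathbf w_k-m_k|+|\mathbf w_k^{\mathsf T}\boldsymbol\Sigma\mathbf w_j-S_{kj}|+\|\boldsymbol\Sigma^{1/2}\mathbf w_k\|_\infty\Big)\to0\tag{6}$$

*and*

$$\max_{k\le T}\Big|\mathrm{Err}(\mathbf w_k)-Q\big(m_k/\sqrt{S_{kk}}\big)\Big|\to0.\tag{7}$$

In the standard cases Assumption 3 is automatic.

**Proposition 1** (Sufficient condition for well-posedness). *Let Assumptions 1 and 2 hold, and let $\mathcal A$ contain a neighborhood of $0$. Suppose that $\lambda>0$, or that $\ell(\cdot\,;t,0)$ is strongly convex on $\mathbb R$ uniformly in $t$. Then Assumption 3(i) holds.*

The proposition applies to uncertainty sampling with ridge logistic regression. It also applies to unregularized least squares, the base classifier in the experiments and corollaries of [3].

## 4. CONSEQUENCES

### 4.1. Condition on the Signal

By Theorem 1, the learning curve depends on the data only through $u$. Within our assumptions, any comparison with passive least squares or choice of hyperparameters derived from (5) is therefore as valid for binary or heavy-tailed features as for Gaussian ones.

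Condition (2) cannot be removed, even for $T=0$. Take uniform $\pm1$ coordinates, $\boldsymbol\Sigma=\mathbf I$, $\boldsymbol\mu=(2,0,\dots,0)$ and unregularized least squares. The population minimizer $\bar{\mathbf w}=\boldsymbol\mu/5$ has margin at least $2/5$ on every point. The gradient of the average training loss at $\bar{\mathbf w}$ has expected squared norm $O(1/\alpha_0)$. By fact (T2) of the Appendix, $|\mathbf w_0-\bar{\mathbf w}|^2\le C/\alpha_0$ with probability at least $1/2$, for $\alpha_0\ge2$ and large $p$. On that event Chebyshev's inequality gives $\mathrm{Err}(\mathbf w_0)\le C'/\alpha_0$. But (5) implies $S_{00}\ge m_0^2/u$, so it predicts an error of at least $Q(2)$ for every $\alpha_0$.

### 4.2. Choice of Batch Sizes

The estimates behind Theorem 1 also bound the effect of retraining less often.

**Corollary 1** (Effect of batching). *Consider two runs that satisfy Assumptions 1–3 with the same $u,\mathcal A,\ell,\lambda$, initial size and total budget. Their noise laws and batch sizes may differ. The errors of their final classifiers differ by at most*

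$$C\Big(\sum_{k\ge1}\alpha_k^2+\sum_{k\ge1}\tilde\alpha_k^2\Big)^{1/2}+o_P(1),$$

*where $C$ depends on neither the noise laws nor the batch sizes.*

In particular, solving the Gaussian equations for $T$ equal batches predicts label-by-label sampling of non-Gaussian data to within $C/\sqrt T+o_P(1)$.

## 5. CONCLUSION

For smooth convex losses, the exact theory of uncertainty sampling extends from Gaussian mixtures to mixtures whose whitened noise has i.i.d. coordinates with four moments. This holds however often the classifier is retrained, provided the signal is spread over many coordinates. We have not obtained a rate of convergence in $p$, and we have not treated nonsmooth losses or pool-based selection.

## 6. REFERENCES

[1] B. Settles, "Active learning literature survey," Tech. Rep., Univ. Wisconsin–Madison, 2009.

[2] D. D. Lewis and W. A. Gale, "A sequential algorithm for training text classifiers," *SIGIR*, 1994.

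[3] X. Mai, S. Avestimehr, A. Ortega, and M. Soltanolkotabi, "On the effectiveness of active learning by uncertainty sampling in classification of high-dimensional Gaussian mixture data," *ICASSP*, 2022.

[4] H. Cui and Y. M. Lu, "Asymptotic theory of iterated empirical risk minimization, with applications to active learning," arXiv:2601.23031.

[5] M. Celentano, C. Cheng, A. Pananjady, and K. A. Verchand, "State evolution beyond first-order methods I," arXiv:2507.19611.

[6] H. Cui, F. Mignacco, and F. Mori, "Towards optimal selection schedules for online active learning," arXiv:2610.23477.

[7] S. Manikantan and A. Bhattacharjee, "Adaptive random matrices in Gaussian bandits: Spectral universality and selection-induced outliers," arXiv:2609.30321.

[8] A. Montanari and B. Saeed, "Universality of empirical risk minimization," *COLT*, 2022.

[9] Y. Dandi, L. Stephan, F. Krzakala, B. Loureiro, and L. Zdeborová, "Universality laws for Gaussian mixtures in generalized linear models," *NeurIPS*, 2023.

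[10] M. Bayati, M. Lelarge, and A. Montanari, "Universality in polytope phase transitions and message passing algorithms," *Ann. Appl. Probab.*, 2015.

[11] T. Wang, X. Zhong, and Z. Fan, "Universality of approximate message passing algorithms and tensor networks," *Ann. Appl. Probab.*, 2024.

[12] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Comm. Math. Phys.*, 2014.

[13] P. C. Bellec and T. Koriyama, "Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators," arXiv preprint, 2023.

[14] G. Yang, "Tensor programs III: Neural matrix laws," arXiv:2009.10685.

[15] Y. Q. Yin, Z. D. Bai, and P. R. Krishnaiah, "On the limit of the largest eigenvalue of the large dimensional sample covariance matrix," *Probab. Theory Related Fields*, 1988.

[16] K. Tikhomirov, "The smallest singular value of random rectangular matrices with no moment assumptions on entries," *Israel J. Math.*, 2016.

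[17] J. A. Tropp, "Freedman's inequality for matrix martingales," *Electron. Commun. Probab.*, 2011.

## APPENDIX: PROOFS

Section B constructs a deterministic model whose stability does not depend on the number of rounds. Section C shows that it describes a reference process with finitely many rounds, and Section D identifies it with (5). Sections E and F compare the algorithm with the reference process.

### A. Conventions and Tools

A change of variables reduces to $\boldsymbol\Sigma=\mathbf I$. Let $\nu$ be the law of $\mathbf g$. Training uses only $\mathbf z=y\mathbf x=\boldsymbol\mu+\mathbf g$, which is independent of $y$. So a classifier $\mathbf w$ accepts $\mathbf z$ with probability $a(\mathbf z^{\mathsf T}\mathbf w)$. The function $a$ is even and almost everywhere continuous. We often use $\mathbb E(\mathbf d^{\mathsf T}\mathbf g)^4\le C|\mathbf d|^4$.

"Whp" means with probability tending to one. Outside the proof of Lemma 2, the constants $C,c>0$ do not depend on $p$, on the schedule, or on the accuracy parameters $\delta,\varepsilon,\eta$.

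Let $n=\lfloor\alpha_+p\rfloor$. Give $\mathbb R^n$ the inner product $\langle f,\tilde f\rangle=\frac1p\sum_if_i\tilde f_i$ and its norm $\|\cdot\|$. A matrix $\mathbf X$ with rows $\mathbf X_i\in\mathbb R^p$ then has adjoint $\mathbf X^*f=\frac1p\sum_if_i\mathbf X_i$, and $\|\mathbf X\|$ is its spectral norm divided by $\sqrt p$. We use four facts.

**(T1)** [15] Let $\mathbf X$ have $N$ rows, $N/p\to\gamma$, and i.i.d. centered entries from a fixed law with variance $\sigma^2$ and finite fourth moment. Then $\|\mathbf X\|\to\sigma(1+\sqrt\gamma)$ in probability.

**(T2)** [16] Fix a nondegenerate law and $\gamma>1$. There is $c>0$ such that, for large $N\ge\gamma p$, an $N\times p$ matrix with i.i.d. entries of that law, plus any deterministic matrix, has smallest singular value at least $c\sqrt N$ with probability at least $1-e^{-cN}$.

**(T3)** Let the rows $\mathbf X_i$ be adapted, with $\mathbb E_{i-1}\mathbf X_i\mathbf X_i^{\mathsf T}\preceq\beta_i\mathbf I$, $\beta_i\le C$, and $\max_i|\mathbf X_i|^2\le p^{2/3}$ whp. Then for fixed $t$,
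$$\|(\mathbf X_i)_{i\le tp}\|^2\le\tfrac1p\textstyle\sum_{i\le tp}\beta_i+o_P(1).$$
Indeed, Freedman's inequality [17] bounds by $p\exp(-x^2/(2V+2Rx/3))$ the probability that a symmetric $p\times p$ martingale, with increments at most $R$ and predictable variation at most $V$, has an eigenvalue above $x$. Apply it to the truncated and centered $\mathbf X_i\mathbf X_i^{\mathsf T}$, with $R=p^{2/3}$ and $V=Cp^{5/3}$. The condition on the maximum holds whenever $\mathbb E|\mathbf X_i|^4$ is bounded.

**(T4)** If $w,\tilde w$ minimize differentiable convex functions $F,\tilde F$ on a ball where $F$ is $c$-strongly convex, then $c|w-\tilde w|\le|\nabla F(\tilde w)-\nabla\tilde F(\tilde w)|$. This follows by adding the two optimality inequalities.

Fix radii $0<R_-<R_+$. On the ball $|w|\le R_+$ define the Lipschitz maps

$$v(w)=\frac{w}{\max(|w|,R_-)},\qquad\theta(w)=\big(\langle\mu,w\rangle,\max(|w|,R_-)\big).$$

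The second takes values in a fixed compact rectangle $\Theta\subset\mathbb R\times(0,\infty)$.

A *schedule* is a nondecreasing step function $\tau:(0,\alpha_+]\to\{0\}\cup I$ with $\tau(q)<q$. We write $\tau_i=\tau(i/p)$. The algorithm's schedule equals $t_{k-1}$ on $(t_{k-1},t_k]$, and we extend it by $t_T$ on $(t_T,\alpha_+]$. Given a schedule and rows $\mathbf z_i$, put $\mathbf w(0)=0$. For $t\in I$, let $\mathbf w(t)$ minimize over the ball

$$\mathbf F_t(\mathbf w)=\frac1p\sum_{i\le tp}\ell(\mathbf z_i^{\mathsf T}\mathbf w;t,\tau_i)+\frac\lambda2|\mathbf w|^2.\tag{8}$$

In every data set below, the first $\lfloor\alpha_-p\rfloor$ rows are unselected. It follows that whp all $\mathbf F_t$ are $c$-strongly convex on the ball. Only $\lambda=0$ needs an argument. By (T1), any two points of the ball have scores in $[-M,M]$ on all but $Cp/M^2$ of those rows. For large fixed $M$, (T2) and a union bound show that deleting any $Cp/M^2$ rows leaves a smallest singular value of at least $c\sqrt p$. Assumption 2 then gives the claim.

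### B. A Deterministic Model

For $\theta=(m,\sigma)\in\Theta$ put

$$\xi_\theta(s)=\frac{s-m}\sigma,\qquad b_\theta(s)=\Big(\frac{\varphi(\xi_\theta(s))}{\int a(s')\varphi(\xi_\theta(s'))\,ds'}\Big)^{1/2}.$$

Under $b_\theta^2a\,ds$, the variable $\xi_\theta$ has law $\pi_\theta$. Compactness of $\Theta$ gives

$$b_\theta+|\nabla_\theta b_\theta|\le Ce^{-cs^2},\qquad|\xi_\theta|+|\nabla_\theta\xi_\theta|\le C(1+|s|).\tag{9}$$

In particular, $\theta\mapsto\pi_\theta$ is uniformly continuous in the Wasserstein distance $W_2$.

Let $\Omega=\mathbb R^{\mathbb N}$ carry the standard Gaussian measure. Let $\mathcal L$ be the $L^2$ space of $(0,\alpha_+]\times\mathbb R\times\Omega$ with measure $dq\,a(s)ds\,d\mathbb P(\omega)$. Integrals without a differential refer to this measure. Set $\mathcal H=\mathbb Re\oplus\mathcal L$ with $|e|=1$, let $\Pi$ be the projection onto $\mathcal L$, and put $\mu=\sqrt u\,e$. Since $\mathcal H$ is separable, there is an *isonormal process* $g$, that is, a linear isometry from $\mathcal H$ to centered jointly Gaussian variables on $\Omega$. Fix any such $g$.

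A *control* is a step function $\vartheta:(0,\alpha_+]\to\Theta$ equal to $\theta(0)$ on $(0,\alpha_-]$. A *model* is specified by $(u,\tau,\vartheta)$. Write $b=b_{\vartheta(q)}(s)$, $\xi=\xi_{\vartheta(q)}(s)$, $w_0=0$ and $v_q=v(w_{\tau(q)})$. Define

$$z(w)=\langle\mu,w\rangle+g(w)+(\xi-g(v_q))\langle v_q,w\rangle,\qquad Yw=b\,z(w),\qquad Z=Y+\Pi.$$

For $t\in I$, let $w_t$ minimize over the ball

$$F_t(w)=\int_{q\le t,\ b>0}b^2\,\ell(Zw/b;t,\tau(q))+\frac\lambda2|w|^2.$$

This definition is recursive, because $\tau(q)<q$ takes finitely many values. We also use *thinned* models, in which $b$ is set to zero on a Borel set of pairs $(q,s)$ with $q>\alpha_-$.

We have $\mathbb E_\omega z(w)^2\le C(1+s^2)|w|^2$, so $\|Z\|\le C$. The gradient is

$$\nabla F_t(w)=\lambda w+Z^*\psi_t(Zw),\qquad\psi_t(x)=1_{q\le t,\,b>0}\;b\,\ell'(x/b;t,\tau(q)),$$

and $\psi_t$ is $L$-Lipschitz.

Each $F_t$ is $c$-strongly convex on the ball. To see this for $\lambda=0$, take two points of the ball with difference $d$. The subset $D$ of $\{q\le\alpha_-\}$ where either has $|Zw/b|>M$ satisfies $\int_Db^2\le C/M^2$. On $\{q\le\alpha_-\}$ we have $z(d)=\langle\mu,d\rangle+g(d)$. Hence

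$$\|1_{\{q\le\alpha_-\}\setminus D}Zd\|\ge\big(\sqrt{\alpha_--C/M}-1\big)|d|,\tag{10}$$

which suffices for large $M$. Thus projected gradient descent converges geometrically to $w_t$.

For a closed subspace $V\ni e$, let $\mathfrak F(V)$ be the $\sigma$-field generated by $q$, $s$ and $g|_V$. Call $V$ *adapted* if $\Pi w$ is $\mathfrak F(V)$-measurable for all $w\in V$. If $V$ contains every $v_q$ with $q\le t$, then

$$f\text{ is }\mathfrak F(V)\text{-measurable and vanishes for }q>t\quad\Longrightarrow\quad Y^*f\in V.\tag{11}$$

Indeed, for $d\perp V$ and $q\le t$, the variable $z(d)=g(d)$ is centered and independent of $\mathfrak F(V)$.

**Lemma 1** (Stability).

*(a) In every model, thinned or not, $\Pi w_t=0$ on $\{q>t\}\cup\{b=0\}$, and $|w_t-w_{t'}|^2\le C|t-t'|$.*

*(b) Any two unthinned models satisfy*

$$|w_t-\tilde w_t|^2\le C\Big(|u-\tilde u|+\|\tau-\tilde\tau\|_{L^1}+\int_0^t|\vartheta-\tilde\vartheta|^2dq\Big).$$

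*Proof.* (a) Let $V$ be adapted and contain $w$ and all $v_q$ with $q\le t$. By (11), a projected gradient step from $w$ lies in the adapted space $V+\mathbb R\psi_t(Zw)$. Start from $\mathbb Re$, and run the descent for the successive values of $\tau$ below $t$ and then for $t$, taking closures. Every function added vanishes on $\{q>t\}\cup\{b=0\}$, which proves the first claim.

For $t<t'$ it follows that $Zw_t=bz(w_t)$ on $\{t<q\le t'\}$. Hence $|\nabla F_{t'}(w_t)-\nabla F_t(w_t)|^2\le C(t'-t)$, and (T4) gives the second claim.

(b) For the moment allow the second model to be thinned. Put $\tilde h_t=\tilde z(\tilde w_t)+\Pi\tilde w_t/\tilde b$, with $0/0=0$. By (a), $\tilde Z\tilde w_t=\tilde b\tilde h_t$ everywhere. We compare $\psi_t(Z\tilde w_t)$ successively with $\psi_t(\tilde b\tilde h_t)$, $\psi_t(b\tilde h_t)$ and $\tilde\psi_t(\tilde b\tilde h_t)$. Then (T4) gives

$$|w_t-\tilde w_t|\le C\|1_{q\le t}(Z-\tilde Z)\|+C\big\|1_{q\le t}(|b-\tilde b|+\tilde b|\tau-\tilde\tau|)(1+|\tilde h_t|)\big\|.$$

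Writing $bz-\tilde b\tilde z=(b-\tilde b)z+\tilde b(z-\tilde z)$, we obtain

$$\begin{aligned}c|w_t-\tilde w_t|^2\le{}&|u-\tilde u|+\int_0^t|v_q-\tilde v_q|^2dq+\int_{q\le t}\tilde b^2(\xi-\tilde\xi)^2\\&+\int_{q\le t}\big((b-\tilde b)^2+\tilde b^2|\tau-\tilde\tau|^2\big)(1+s^2+\tilde h_t^2).\end{aligned}\tag{12}$$

First take for the second model the first one thinned on a set $D$. On $D$ we have $\tilde h_t=\tilde z(\tilde w_t)$ and $\Pi\tilde w_t=0$. So (12) and Gronwall's inequality yield

$$\int_D(\Pi w_t)^2\le|w_t-\tilde w_t|^2\le C\int_Db^2(1+s^2).$$

As $D$ is arbitrary, every unthinned model satisfies $\mathbb E_\omega h_t^2\le C(1+s^2)$ for almost all $(q,s)$ with $q>\alpha_-$.

Now take two unthinned models. The last integrand of (12) vanishes for $q\le\alpha_-$. Elsewhere we use the moment bound just proved, together with (9). By (a),

$$|v_q-\tilde v_q|^2\le C\sup_{t'\le q}|w_{t'}-\tilde w_{t'}|^2+C|\tau(q)-\tilde\tau(q)|.\tag{13}$$

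Gronwall's inequality completes the proof. ∎

The *closed-loop model* of $(u,\tau)$ is defined recursively by $\vartheta(q)=\theta(w_{\tau(q)})$. The controls of two closed-loop models also obey (13). Lemma 1(b) and Gronwall's inequality therefore give

$$\sup_t|w_t-\tilde w_t|^2\le C\big(|u-\tilde u|+\|\tau-\tilde\tau\|_{L^1}\big).\tag{14}$$

### C. A Reference Process

Let $\mathbf G$ have i.i.d. rows $\mathbf g_i^\circ\sim\nu$, and let $U_i$ be i.i.d. uniform variables independent of $\mathbf G$. Given $(\tau,\vartheta)$, let $\xi_i'$ be the $U_i$-quantile of $\pi_{\vartheta(i/p)}$. The *reference process* has rows

$$\mathbf z_i'=\boldsymbol\mu+\mathbf g_i^\circ+(\xi_i'-\mathbf v_i'^{\mathsf T}\mathbf g_i^\circ)\mathbf v_i',\qquad\mathbf v_i'=v(\mathbf w'(\tau_i)),\tag{15}$$

where $\mathbf w'(t)$ minimizes (8) for these rows. By (T1) and (T3), their matrix satisfies $\|\mathbf Z'\|\le C$ whp.

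**Lemma 2** (Finitely many rounds). *Suppose that $u$ converges, and that $\tau,\vartheta$ take fixed values on a fixed number of intervals with convergent endpoints. Let $w_t$ solve the limiting model. Fix $t,t'\in I$, and put $h=\mathbf Z'\mathbf w'(t)$ and $f_i=\ell'(h_i;t,\tau_i)$. The following limits hold in probability.*

*(a) The inner products of $\boldsymbol\mu,\mathbf w'(t),\mathbf w'(t')$ converge to those of $\mu,w_t,w_{t'}$.*

*(b) $\|\mathbf w'(t)\|_\infty\to0$, and $\|\mathbf G^*(1_Jf)\|_\infty\to0$ for every interval $J$ of times $i/p$ with convergent endpoints.*

*(c) $\max_{|D|\le\varepsilon p}\|1_Dh\|\to0$ as $p\to\infty$ and then $\varepsilon\to0$.*

*Proof.* Truncating the entries of $\mathbf G$ at a high level and standardizing them changes $\mathbf G$ arbitrarily little in norm, by (T1). By (T4) and induction over the finitely many rounds, the same is true of all vectors in the statement. We may therefore assume bounded entries.

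Put $\mathbf e=\boldsymbol\mu/\sqrt u$. An *expression* is built from $\mathbf e$, $\xi'$ and interval indicators by fixed linear combinations, entrywise products in $\mathbb R^n$, and applications of $\mathbf G$ and $\mathbf G^*$. Its *limit value* lies in $\mathcal H$ or in the $L^2$ space with weight $b^2$. It is obtained by substituting $e$, $\xi$ and the bounded operator

$$\mathcal Gw=g(w)+\Pi w/b.$$

The adjoint is $\mathcal G^*f=bf+y(f)$, where $\langle y(f),d\rangle=\int b^2fg(d)$. Apart from $|\mathbf e|^2=1$, all inner products of expressions reduce to averages $\langle1,f\rangle$ of expressions $f\in\mathbb R^n$.

*Step 1: the moments of averages are asymptotically independent of the law.* A product of $N$ averages expands into finitely many sums indexed by forests of $N$ trees, with prefactor $p^{-N}$. Each vertex carries a row index $i$ and a factor depending on $(i,\xi_i')$. Each edge carries a column index $j$ and a factor $G_{ij}G_{i'j}/p$. A vertex may also have pendants, each with a column index $j$ and a factor $G_{ij}e_j$.

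Group the terms by the pattern of coincidences among the indices. Consider a class of equal column indices with $k$ edges, $l$ pendants and $d$ distinct entries of $\mathbf G$. The expectation vanishes unless every entry occurs at least twice, which forces $d\le k+l/2$.

Identify equal row indices and choose a spanning forest of the resulting graph. The number of distinct rows is at most $N$ plus the number of edges of this forest. Each class supplies at most $\min(k,d-1)$ of those edges. So the pattern contributes at most a constant times

$$\prod_{\text{classes}}\Big(p^{\min(k,d-1)-k}\sum_j|e_j|^l\Big).$$

For $l=0$, $l=1$, $l=2$ and $l\ge3$, the factor of a class is at most

$$p^{d-k},\qquad p^{-1/2},\qquad p^{d-1-k},\qquad\|\mathbf e\|_\infty,$$

respectively. Each bound is at most $1$, and tends to zero if some entry of the class occurs three or more times. Patterns in which every entry occurs exactly twice have the same value as for Gaussian entries. Thus all moments of averages are bounded and agree with the Gaussian ones up to $o(1)$.

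The sum $\sum_j(\mathbf G^*f)_j^4$ is the part of $\langle f,\mathbf G\mathbf G^*f\rangle^2$ in which the two displayed edges share a column. If the row graph is connected, the bound above gains a factor $1/p$. Otherwise the shared class meets both components and supplies at most $d-2$ edges, so its factor is $o(1)$. Hence every expression in $\mathbb R^p$ has sup norm $o_P(1)$.

*Step 2: Gaussian entries.* Take finitely many expressions. Apply Gram–Schmidt, in order of appearance, to the functions on which $\mathcal G^*$ acts. This gives orthonormal vectors $d_0=e$ and $d_k=b\,c_k$, where $c_k$ is a polynomial in the indicators, $\xi$ and $g(d_0),\dots,g(d_{k-1})$. Every limit value is a combination of the $d_k$ or a polynomial in these variables. Conversely, $d_k=\mathcal G^*c_k-y(c_k)$ and $g(d_k)=\mathcal Gd_k-c_k$ are themselves limit values of expressions.

At finite $p$, set $\mathbf d_0=\mathbf e$ and $\gamma_0=\mathbf G\mathbf e$. Recursively, let $\mathbf c_k$ be $c_k$ evaluated row by row at $\gamma_0,\dots,\gamma_{k-1}$. Let $\mathbf d_k$ be the normalized component of $\mathbf G^*\mathbf c_k$ orthogonal to the earlier $\mathbf d_l$. Let $P_k$ project onto the span of $\mathbf c_1,\dots,\mathbf c_k$, and put $\gamma_k=P_k^\perp\mathbf G\mathbf d_k+P_k\tilde\gamma_k$ with a fresh standard Gaussian vector $\tilde\gamma_k$.

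Given the products revealed so far, the block of $\mathbf G$ between the two unexplored subspaces is a fresh Gaussian matrix. So the $\gamma_k$ are independent standard Gaussian vectors, and $\langle\mathbf c_k,\mathbf c_l\rangle\to1_{k=l}$. The new component of $\mathbf G^*\mathbf c_k$ has norm tending to $1$. Also $\langle\mathbf c_l,\mathbf G\mathbf d_k\rangle=0$ for $l<k$. Therefore, up to $o_P(1)$ in norm,

$$\mathbf G\mathbf d_k=\gamma_k+\mathbf c_k,\qquad\mathbf G^*\mathbf c_k=\mathbf d_k+\sum_{l<k}\langle y(c_k),d_l\rangle\mathbf d_l.$$

These are the relations satisfied by $\mathcal G$. By induction, each expression is within $o_P(1)$ of its limit value evaluated at the $\gamma_k$ and $\mathbf d_k$. For products we use Hölder's inequality and the moment bounds of Step 1. By the law of large numbers, all averages converge to their limit values. The moment bounds make this convergence hold in $L^2$, and Step 1 transfers it to the non-Gaussian matrix.

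*Step 3: Lipschitz operations.* Say that a sequence of vectors $\mathbf x$ *represents* $x$ if, for each $\varepsilon>0$, some expression is whp within $\varepsilon$ of $\mathbf x$ and has limit value within $\varepsilon$ of $x$. Representing vectors have the convergence, sup norm and uniform integrability properties in (a)–(c).

Representation is preserved by $\mathbf G$, by $\mathbf G^*$, by multiplication by interval indicators, and by linear combinations with convergent coefficients. It is also preserved by entrywise Lipschitz maps. Indeed, an expression in $\mathbb R^n$ is, up to $o_P(1)$, a polynomial in the indicators, $\xi'$ and the expressions for the $g(d_k)$. The empirical moments of these variables converge to those of a sub-Gaussian law. That law is determined by its moments, and polynomials are dense in its $L^2$ space.

Suppose inductively that the vectors $\mathbf v_J'$ used on the level sets $J$ of $\tau$ before time $t$ represent $v_J$. On the rows $i\le tp$,

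$$\mathbf Z'\mathbf x=(\boldsymbol\mu^{\mathsf T}\mathbf x)1+\mathbf G\mathbf x+\sum_J1_J(\xi'-\mathbf G\mathbf v_J')\,\mathbf v_J'^{\mathsf T}\mathbf x.$$

By Lemma 1(a), $\mathcal Gv_J=g(v_J)$ on $J$. So $\mathbf Z'$ and its adjoint act on representing vectors as $Z/b$ and its adjoint. Each projected gradient iterate for (8) thus represents the corresponding iterate for $F_t$. Both descents converge at a geometric rate independent of $p$. Hence $\mathbf w'(t)$ represents $w_t$, and $h$, $f$ and $\mathbf G^*(1_Jf)$ are representing vectors too. ∎

By part (a), the inner products in a model do not depend on the choice of $g$. Induction over the rounds gives the same for closed-loop models.

### D. Identification of the Equations

**Lemma 3.** *Consider the closed-loop model of the algorithm's schedule, and put $x_k=w_{t_k}$.*

*(a) If $R_-<|x_k|<R_+$ for all $k$, then $m_k=\langle\mu,x_k\rangle$ and $S_{kj}=\langle x_k,x_j\rangle$ solve (5) for some $\boldsymbol\Phi$.*

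*(b) Every solution of (5) with all $\sigma_k\in(R_-,R_+)$ has this $\mathbf m$ and this $\mathbf S$.*

*Proof.* (a) Put $\hat c_k=-\psi_{t_k}(Zx_k)$. Optimality reads

$$\lambda x_k=Z^*\hat c_k=\hat c_k+Y^*\hat c_k.\tag{16}$$

We show by induction that $V_k=\mathrm{span}(e,x_0,\dots,x_k)$ is adapted, that $x_k\notin V_{k-1}$, and that $\Pi x_k=\sum_{l\le k}K_{kl}\hat c_l$ with $K_{kk}>0$. Write $V=V_{k-1}$, with $V_{-1}=\mathbb Re$. Decompose $x_k=x_\parallel+\rho d$ with $x_\parallel\in V$, and let $\kappa d'$ be the component of $\hat c_k$ orthogonal to $V$. Here $\rho,\kappa\ge0$, and $d,d'\perp V$ are unit vectors.

*We have $\rho>0$.* Otherwise (11) and (16) put both $x_k$ and $\hat c_k$ in $V$. By Lemma 1(a), $\Pi x_k$ and $\hat c_k$ then vanish on $\{t_{k-1}<q\le t_k\}$, so $\ell_{kk}'(z(x_k))=0$ there. The zeros of $\ell_{kk}'$ lie strictly on one side of $0$. But on this set $z(x_k)$ either has a nondegenerate Gaussian part or is a multiple of $s$. Since $a$ is even, both cases are impossible.

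*We have $\kappa>0$.* Otherwise $\hat c_k\in V$ is $\mathfrak F(V)$-measurable. For $\lambda>0$, (11) and (16) give $\rho=0$. For $\lambda=0$, the function $\ell'(\cdot\,;t_k,0)$ is injective, so $Zx_k$ is $\mathfrak F(V)$-measurable on $\{q\le\alpha_-\}$. The same then holds for $Zd=bg(d)+d$, which must be orthogonal to $bg(d)$ on that set. But their inner product there is at least $\alpha_--\sqrt{\alpha_-}>0$.

*We have $d=d'$.* Let $\bar f=\mathbb E[\rho d\mid\mathfrak F(V+\mathbb Rd)]$, and obtain $\tilde f$ from $\bar f$ by substituting $g(d')$ for $g(d)$. Then $\|\tilde f\|\le\rho$, and $\tilde f\perp V$ because $V$ is adapted. Put $\tilde x=x_\parallel+\rho d'$. On $\{q\le t_k\}$ put

$$X=Zx_\parallel+\rho bg(d')+\tilde f=Z\tilde x+\tilde f-\rho d'.$$

Write $F_{t_k}(w)=\Psi(Zw)+\lambda|w|^2/2$. Jensen's inequality and equality in law give $\Psi(X)\le\Psi(Zx_k)$. Convexity and (16) then give

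$$0\ge-\langle\hat c_k,X-Zx_k\rangle=\lambda\langle x_k,x_k-\tilde x\rangle+\kappa\big(\rho-\langle d',\tilde f\rangle\big).$$

Both terms on the right are nonnegative, the first because $|\tilde x|=|x_k|$. Hence $\tilde f=\rho d'$, so $X=Z\tilde x$ and $\tilde x$ is also a minimizer. By uniqueness $d=d'$ and $\rho d=\bar f$. This completes the induction, with $K_{kk}=\rho/\kappa$.

On batch $j$, under the weight $b^2$, the vector $(z(x_k))_k$ has law (3), and $(\hat c_k/b)_k$ satisfies (4). In particular $\hat c_k/b$ depends only on $j$ and $z(x_0),\dots,z(x_k)$. As in (11), it follows that

$$Y^*\hat c_k-\bar c_k\mu=\sum_{l\le k}\Gamma_{kl}x_l\tag{17}$$

for some coefficients $\Gamma_{kl}$. With $\boldsymbol\Phi=\lambda\mathbf I-\boldsymbol\Gamma$, equation (16) becomes

$$\sum_l\Phi_{kl}x_l=\bar c_k\mu+\hat c_k.\tag{18}$$

The $\hat c_k$ are linearly independent, so applying $\Pi$ gives $\boldsymbol\Phi\mathbf K=\mathbf I$. Inner products of (18) with $\mu$ and with itself give the first two equations of (5). Inner products of (17) with the $x_j$ give the third. Finally $\mathbf S\succ0$, because $x_k\notin V_{k-1}$.

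(b) Given a solution, use the control $(m_{j-1},\sigma_{j-1})$ on batch $j\ge1$. Construct $W\sim\mathcal N(0,\mathbf S)$ from finitely many coordinates of $\omega$. Set $\mathbf r=\mathbf m+W$ on batch $0$, and on batch $j\ge1$ set

$$\mathbf r=\mathbf m+W+(\xi-W_{j-1}/\sigma_{j-1})\,\mathbf S_{\cdot,j-1}/\sigma_{j-1}.$$

Define $c_k$ by (4), put $\hat c_k=bc_k$, and define vectors $x_k$ by (18). The first two equations of (5) give them the inner products $\mathbf m,\mathbf S$. We can therefore choose $g$ with $g(x_k)=W_k$. Then $z(x_k)=r_k$ and $\hat c_k=-\psi_{t_k}(Zx_k)$.

As before, $Y^*\hat c_k-\bar c_k\mu$ lies in the span of the $x_l$. The third equation of (5) identifies its coefficients with row $k$ of $\lambda\mathbf I-\boldsymbol\Phi$. So (16) holds, and the $x_k$ solve the closed-loop model for this $g$. Their inner products do not depend on $g$. ∎

The radii can be chosen to accommodate any two given solutions. Part (b) therefore proves that $(\mathbf m,\mathbf S)$ is unique.

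**Proof of Proposition 1.** In the closed-loop model, $F_t(w_t)\le F_t(0)\le L\alpha_+$. The ridge term, or strong convexity together with $\|1_{q\le\alpha_-}Zw\|\ge(\sqrt{\alpha_-}-1)|w|$, bounds $|w_t|$ independently of the radii. Fix $R_+$ above this bound.

The control values satisfy $|m|/\sigma\le\sqrt u$ and $\sigma\le R_+$. Since $a=1$ near $0$, the normalizing constant of $\pi_\theta$ is bounded below independently of $R_-$. So the moments of $\xi$ and the norm of $Z$ are bounded independently of $R_-$.

Let $f=\psi_t(0)$ and $d=1_{q>t-\delta}f$, so that $|d|\ge c\sqrt\delta$. The function $f$ does not depend on $\omega$. By Lemma 1(a), $\langle v_q,d\rangle=0$ for $q\le t-\delta$. Hence

$$\langle\nabla F_t(0),d\rangle=|d|^2+\int fb\,\xi\,\langle v_q,d\rangle\ge|d|^2-C\delta|d|.$$

A small fixed $\delta$ gives $|\nabla F_t(0)|\ge c$. Since $\nabla F_t(w_t)=0$, we get $|w_t|\ge c'$ independently of $R_-$. Choose $R_-<c'$ and apply Lemma 3(a). ∎

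### E. Selection as an Approximate Translation

Fix $\theta=(m,\sigma)\in\Theta$, a unit vector $\mathbf v$, and a set $B$ of coordinates with $\Lambda:=|\mathbf v_B|\le1/2$. A subscript $B$ means that the other coordinates are set to zero. Put $\varsigma=\sqrt{1-\Lambda^2}$ and $\hat{\mathbf v}=\mathbf v_{B^c}/\varsigma$.

Take independent $\boldsymbol\chi\sim\mathbf g_B$ and $\gamma\sim\mathcal N(0,1)$, and set $\xi=\mathbf v^{\mathsf T}\boldsymbol\chi+\varsigma\gamma$. Now reweight their joint law by $a(m+\sigma\xi)/\mathcal Z$. Before reweighting, $|\mathbf v^{\mathsf T}\boldsymbol\chi|\le1$ with probability at least $3/4$. So the normalizer satisfies $\mathcal Z\ge2c_0$ for a constant $c_0>0$.

**Lemma 4** (Coupling). *Let $(\boldsymbol\chi,\gamma,\xi)$ have the reweighted law.*

*(a) $W_2^2(\mathrm{law}(\xi),\pi_\theta)\le C\Lambda^2$, and $\bar{\boldsymbol\chi}=\mathbb E[\boldsymbol\chi\mid\xi]$ satisfies $\mathbb E\bar{\boldsymbol\chi}\bar{\boldsymbol\chi}^{\mathsf T}\preceq C\Lambda^2\mathbf I$.*

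*(b) For every $\varepsilon>0$ there is $\eta>0$ such that the following holds whenever $\|\mathbf v_{B^c}\|_\infty\le\eta$ and $p$ is large. The measure $a(m+\sigma\mathbf v^{\mathsf T}\mathbf g)\,\nu(d\mathbf g)$ has mass at least $c_0$. Given an independent $\mathbf g^\circ\sim\nu$, one can construct a vector $\mathbf g$ with the normalized law, and an event $\mathcal E$ of probability at most $\varepsilon$, such that outside $\mathcal E$*

$$\mathbf g=\boldsymbol\chi+\mathbf g^\circ_{B^c}+(\gamma-\hat{\mathbf v}^{\mathsf T}\mathbf g^\circ)\hat{\mathbf v}+\boldsymbol\Delta.\tag{19}$$

*With $\boldsymbol\Delta=0$ on $\mathcal E$, we have $\mathbb E\boldsymbol\Delta\boldsymbol\Delta^{\mathsf T}\preceq\varepsilon\mathbf I$ and $|\boldsymbol\Delta|^2\le p^{2/3}$. Conditionally on $\mathcal E$, the vector $\mathbf g$ is independent of $(\boldsymbol\chi,\gamma,\mathbf g^\circ)$.*

*Proof.* (a) The weight is a bounded function of $\xi$, so we first work with the unweighted law. Put $X=\mathbf v^{\mathsf T}\boldsymbol\chi$. The density of $\xi$ is $f(x)=\mathbb E\varphi_\varsigma(x-X)$, where $\varphi_\varsigma$ is the $\mathcal N(0,\varsigma^2)$ density. Since $\mathbb EX=0$, a second-order Taylor expansion gives

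$$\int(1+x^2)|f-\varphi|\,dx\le C\,\mathbb E[X^2+X^4]+C(1-\varsigma)\le C\Lambda^2.$$

Reweighting preserves this bound. The first claim follows from $W_2^2(\pi,\pi')\le2\int x^2\,d|\pi-\pi'|$.

For a unit vector $\mathbf d$, put $W=\mathbf d^{\mathsf T}\boldsymbol\chi$. The part $W1_{|X|>1}$ has second moment at most $\mathbb EW^2X^2\le C\Lambda^2$. For the other part, $|\mathbb EW1_{|X|\le1}|\le\mathbb E|WX|\le\Lambda$. The mean value theorem then gives

$$\big|\mathbb E[W1_{|X|\le1}\varphi_\varsigma(x-X)]\big|\le C\Lambda e^{C|x|}\varphi_\varsigma(x).$$

Also $f(x)\ge ce^{-C|x|}\varphi_\varsigma(x)$. Squaring, dividing by $f$ and integrating proves $\mathbb E(\mathbb E[W\mid\xi])^2\le C\Lambda^2$.

(b) Fix a large $\kappa_0$ and put $M=\eta^{-1/6}$. In this proof $o(1)$ refers to $\eta\to0$ with $\kappa_0$ fixed, uniformly in the other parameters. Let $\nu_M$ be the law of one coordinate conditioned on $[-M,M]$. Put $\omega_M(x)=(x-\int x'\,\nu_M(dx'))1_{|x|\le M}$.

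For $|\kappa|\le\kappa_0$, define a kernel $\mathcal T_\kappa$ that maps $\mathbf g^\circ_{B^c}$ to a vector $\hat{\mathbf g}$, acting independently on the coordinates. If $|g_j^\circ|\le M$, then with probability $2M|\kappa\hat v_j|$ replace $g_j^\circ$ by a draw from

$$\big(1+\mathrm{sgn}(\kappa\hat v_j)\,\omega_M(x)/2M\big)\,\nu_M(dx).$$

Otherwise keep it.

First hold $\kappa$ fixed. Then $\hat{\mathbf g}$ has density $D_\kappa=\prod_j(1+\kappa\hat v_j\omega_M(\hat g_j))$ with respect to the law of $\mathbf g_{B^c}$. The vector $\boldsymbol\Delta=\hat{\mathbf g}-\mathbf g^\circ_{B^c}-\kappa\hat{\mathbf v}$ has independent coordinates of variance at most $CM^3\kappa_0|\hat v_j|$. Its mean is $\kappa(\mathbb E[g_1\omega_M(g_1)]-1)\hat{\mathbf v}$. Therefore

$$\|\mathbb E\boldsymbol\Delta\boldsymbol\Delta^{\mathsf T}\|_{\rm op}=o(1),\qquad\mathbb E|\boldsymbol\Delta|^2\le C(\eta,\kappa_0)\sqrt p.\tag{20}$$

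Under $\nu$, the variable $S=\hat{\mathbf v}^{\mathsf T}\mathbf g$ is asymptotically standard normal. Moreover $\sum_j\hat v_j\omega_M(g_j)-S\to0$ and $\sum_j\hat v_j^2\omega_M(g_j)^2\to1$ in probability. Expanding the logarithm gives $D_\kappa-e^{\kappa S-\kappa^2/2}\to0$ in probability. Since $\mathbb ED_\kappa^2\le e^{C\kappa_0^2}$, we conclude that

$$\varphi(S)D_\kappa-\varphi(S-\kappa)\to0\quad\text{in }L^1(\nu).\tag{21}$$

Now choose $\kappa=\gamma-S^\circ$, where $S^\circ=\hat{\mathbf v}^{\mathsf T}\mathbf g^\circ$, and apply $\mathcal T_\kappa$ if $|\kappa|\le\kappa_0$. Put $A(x)=a(m+\sigma(X+\varsigma x))/\mathcal Z$. On $\{|\kappa|\le\kappa_0\}$, the law of $(\boldsymbol\chi,\kappa,\mathbf g^\circ,\hat{\mathbf g})$ has the bounded density $(A\varphi)(S^\circ+\kappa)$ with respect to

$$\mathrm{law}(\mathbf g_B)\otimes d\kappa\otimes\nu(d\mathbf g^\circ)\,\mathcal T_\kappa(\mathbf g^\circ,d\hat{\mathbf g}).$$

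So (20) also holds for this random $\kappa$.

Under the displayed measure, (20) gives $\hat S:=\hat{\mathbf v}^{\mathsf T}\hat{\mathbf g}=S^\circ+\kappa+o(1)$ in probability. Also $S^\circ$ is asymptotically normal and independent of $X$, so every subsequential limit law of the argument of $a$ has a density. Since $a$ is almost everywhere continuous, replacing the density by $(A\varphi)(\hat S)$ costs $o(1)$ in $L^1$.

Integrate out $\mathbf g^\circ$ and $\kappa$, and use (21). Up to $o(1)$ in $L^1(\nu)$, the density of $\boldsymbol\chi+\hat{\mathbf g}$ is

$$A(\hat S)\int_{-\kappa_0}^{\kappa_0}\varphi(\hat S-\kappa)\,d\kappa.$$

For large $\kappa_0$ this is close in $L^1$ to $A(\hat S)$, which is proportional to the target density. The event $|\kappa|>\kappa_0$ has probability $O(\kappa_0^{-2})$. So $A(\hat S)$ has integral close to one, and the mass in the statement is at least $\mathcal Z/2\ge c_0$.

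By (20), the event $|\boldsymbol\Delta|^2>p^{2/3}$ has probability tending to zero as $p\to\infty$. Discard it, together with $|\kappa|>\kappa_0$. Couple the remaining subprobability law maximally with the target, drawing $\mathbf g$ independently from the residual law on failure. Let $\mathcal E$ be the event of a discard or a failure. ∎

### F. Proof of Theorem 1

Take $R_-=\sigma_-/2$ and $R_+=2\sigma_+$. Let $\tau$ be the algorithm's schedule and $w_t$ its closed-loop solution.

**Step 1: a modified run.** Call $\mathbf w$ *admissible* if $R_-<|\mathbf w|<R_+$ and its acceptance probability is at least $c_0$. We train by (8), and select sample $i>n_0$ with $\mathbf w(\tau_i)$ if that vector is admissible. Otherwise we select with a fixed admissible vector, for instance a suitable one with equal coordinates. This run agrees with Algorithm 1 until an inadmissible vector occurs.

Each row has conditional density at most $1/c_0$ with respect to the law of $\boldsymbol\mu+\mathbf g$. Whp all rows are among the first $Cp$ items of the stream. So (T1) gives $\|\mathbf Z\|\le C$ whp for their matrix.

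Consider the grid $\{\alpha_-+k\delta:k\ge0\}\cap I$. For a grid point $t'$ and $t\in[t',t'+\delta]\cap I$, (T4) and (T3) give, whp,

$$|\mathbf w(t)-\mathbf w(t')|^2\le C\delta^2+\frac Cp\sum_{t'p<i\le(t'+\delta)p}\big(1+(\mathbf z_i^{\mathsf T}\mathbf w(t'))^2\big)\le C\delta.\tag{22}$$

**Step 2: the coupling.** Fix $\delta$, and let $\tau'$ be $\tau$ with its nonzero values rounded down to the grid. Fix a finite $\delta$-net of $\Theta$. Consider all controls that equal $\theta(0)$ on $\{\tau'=0\}$ and take one value of the net on each other level set of $\tau'$. Their number is bounded in $p$. Each defines a reference process (15) with schedule $\tau'$, and we build all of them from the same $\mathcal R=(\mathbf g_i^\circ,U_i)_{i\le n}$.

Next fix $\varepsilon$, and take $\eta$ from Lemma 4. By (22), rounding $\tau$ down to a sufficiently fine second grid gives a schedule $\tau''$ with $|\mathbf w(\tau_i)-\mathbf w(\tau_i'')|\le R_-\eta/2$ for all $i$, whp. Put

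$$B_i=\{j:|\mathbf w(\tau_i'')_j|>R_-\eta/2\},\quad\mathbf v_i=v(\mathbf w(\tau_i)),\quad\theta_i=\theta(\mathbf w(\tau_i)),\quad\Lambda_i=|(\mathbf v_i)_{B_i}|.$$

The sets $B_i$ are predictable, have size bounded in $p$, and are constant on the level sets of $\tau''$. It suffices to argue along subsequences, so we assume that $u$ and the endpoints of the level sets of $\tau'$ and $\tau''$ converge.

Let $i_*$ be the first index $i>n_0$ at which one of the conditions

$$R_-<|\mathbf w(\tau_i)|<R_+,\qquad\Lambda_i\le\tfrac12,\qquad\|(\mathbf v_i)_{B_i^c}\|_\infty\le\eta\tag{23}$$

fails, and let $i_*=\infty$ if there is none. By Lemma 4(b), these conditions imply admissibility.

We generate the modified run as follows, which does not change its law.

- For $i\le n_0$, take $\mathbf z_i=\boldsymbol\mu+\mathbf g_i^\circ=\mathbf z_i'$.
- For $n_0<i<i_*$, use Lemma 4 with $(\theta_i,\mathbf v_i,B_i)$. Take $\xi_i$ to be the $U_i$-quantile of its law, draw $(\boldsymbol\chi_i,\gamma_i)$ given $\xi_i$, and construct $\mathbf z_i=\boldsymbol\mu+\mathbf g_i$ from $\mathbf g_i^\circ$. All additional draws use fresh randomness.
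- For $i\ge i_*$, sample directly, and set the coupling terms below to zero.

A quantity is called *negligible* if it tends to zero in probability as $p\to\infty$ and then $\varepsilon\to0$, with $\delta$ fixed.

**Step 3: comparison with a reference process.** Fix one reference process and a grid time $t$. Put $\mathbf w'=\mathbf w'(t)$ and $f_i=\ell'(\mathbf z_i'^{\mathsf T}\mathbf w';t,\tau_i')$. Both are functions of $\mathcal R$, and $\|f\|\le C$ whp. For rows $\mathbf X_i$, $i\le tp$, define the seminorm

$$N(\mathbf X)=|\mathbf X^*f|+\|\mathbf X\mathbf w'\|\le C\|\mathbf X\|.$$

Evaluate both gradients at $\mathbf w'$. Then (T4) and $\|\mathbf Z\|\le C$ give

$$|\mathbf w(t)-\mathbf w'|\le C\delta+C\,N(\mathbf Z-\mathbf Z').\tag{24}$$

For $n_0<i<i_*$, equations (15) and (19) give

$$\mathbf z_i-\mathbf z_i'=\underbrace{1_{\mathcal E_i^c}\mathbf D_i+\boldsymbol\Delta_i+\bar{\boldsymbol\chi}_i-1_{\mathcal E_i}(\boldsymbol\chi_i-\mathbf g^\circ_{i,B_i})}_{\mathbf X_i^{(1)}}+\underbrace{\boldsymbol\chi_i-\bar{\boldsymbol\chi}_i-\mathbf g^\circ_{i,B_i}}_{\mathbf X_i^{(2)}}+\underbrace{1_{\mathcal E_i}(\mathbf z_i-\mathbf z_i')}_{\mathbf X_i^{(3)}},$$

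where

$$\mathbf D_i=(\gamma_i-\hat{\mathbf v}_i^{\mathsf T}\mathbf g_i^\circ)\hat{\mathbf v}_i-(\xi_i'-\mathbf v_i'^{\mathsf T}\mathbf g_i^\circ)\mathbf v_i'.$$

We bound the three terms on the event $tp<i_*$.

*First term.* We have $|\hat{\mathbf v}_i-\mathbf v_i|\le C\Lambda_i$ and $\mathbb E_{i-1}(\gamma_i-\xi_i)^2\le C\Lambda_i^2$. The quantile coupling attains $W_2$. So Lemma 4(a) gives $\mathbb E_{i-1}|\mathbf D_i|^2\le C\beta_i$, where

$$\beta_i=|\mathbf v_i-\mathbf v_i'|^2+\Lambda_i^2+W_2^2(\pi_{\theta_i},\pi_{\vartheta(i/p)}).$$

The other three summands have conditional second moment matrices at most $\varepsilon\mathbf I$, $C\Lambda_i^2\mathbf I$ and $C\sqrt\varepsilon\,\mathbf I$. The last bound is Cauchy–Schwarz with fourth moments. Each summand satisfies the size condition of (T3), because $|B_i|$ is bounded in $p$. Hence

$$N(\mathbf X^{(1)})^2\le\frac Cp\sum_{n_0<i\le tp}\beta_i+C\sqrt\varepsilon+o_P(1).$$

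*Second term.* This term need not be small in operator norm. However, its rows are supported on $B_i$ and have second moments bounded in $p$. So Lemma 2(b) gives $\|\mathbf X^{(2)}\mathbf w'\|=o_P(1)$.

The sum $\frac1p\sum_if_i\mathbf g^\circ_{i,B_i}$ consists of boundedly many coordinates of boundedly many vectors $\mathbf G^*(1_Jf)$. It is $o_P(1)$, again by Lemma 2(b).

The vectors $\boldsymbol\chi_i-\bar{\boldsymbol\chi}_i$ remain martingale differences after conditioning on all of $\mathcal R$. Lemma 2(c) gives $\max_if_i^2/p=o_P(1)$, and therefore

$$\mathbb E\Big[\Big|\frac1p\sum_if_i(\boldsymbol\chi_i-\bar{\boldsymbol\chi}_i)\Big|^2\,\Big|\,\mathcal R\Big]\le\frac{\max_if_i^2}p\cdot\frac1p\sum_i\mathbb E\big[|\boldsymbol\chi_i|^2\mid\mathcal R\big]=o_P(1).$$

Thus $N(\mathbf X^{(2)})=o_P(1)$.

*Third term.* Whp the set $D$ of indices at which $\mathcal E_i$ occurs has at most $C\varepsilon p$ elements. We have

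$$N(\mathbf X^{(3)})\le C\|1_Df\|+\|1_D\mathbf Z'\mathbf w'\|+\|1_D\mathbf Z\mathbf w'\|.$$

The first two summands are negligible by Lemma 2(c). Let $\varepsilon_i\le\varepsilon$ be the probability of $\mathcal E_i$ given the past. Given the past and $\mathcal E_i$, the row $\mathbf z_i$ is independent of $\mathcal R$. By Cauchy–Schwarz, its second moment matrix is then at most $C\varepsilon_i^{-1/2}\mathbf I$. Hence $\mathbb E\|1_D\mathbf Z\mathbf w'\|^2\le C\sqrt\varepsilon$, and $N(\mathbf X^{(3)})$ is negligible.

By Lemma 2(b), $\Lambda_i\le|\mathbf v_i-\mathbf v_i'|+o_P(1)$ uniformly in $i$. By (22), $|\mathbf v_i-\mathbf v_i'|\le C\sqrt\delta+C|\mathbf w(\tau_i')-\mathbf w'(\tau_i')|$. So, up to a negligible term, (24) becomes

$$|\mathbf w(t)-\mathbf w'(t)|^2\le C\delta+\frac Cp\sum_{n_0<i\le tp}\Big(|\mathbf w(\tau_i')-\mathbf w'(\tau_i')|^2+W_2^2(\pi_{\theta_i},\pi_{\vartheta(i/p)})\Big).\tag{25}$$

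This holds simultaneously for the finitely many reference processes and all grid times with $tp<i_*$.

**Step 4: closing the estimates.** Since (25) holds for all controls at once, we may now choose one that depends on the run. On the level set $\{\tau'=t'\}$, take the net point nearest to $\theta(\mathbf w(t'))$. By (22),

$$|\vartheta(q)-\theta(\mathbf w(\tau(q)))|\le C\sqrt\delta.\tag{26}$$

Write $o_\delta$ for a deterministic quantity that vanishes with $\delta$, plus a negligible one. Uniform continuity of $\pi_\theta$ and Gronwall's inequality in (25) give $|\mathbf w(t)-\mathbf w'(t)|\le o_\delta$ at grid times. With (22) and Lemma 2(b), it follows that

$$\text{every }\mathbf w(t)\text{ with }tp<i_*\text{ is within }o_\delta\text{ of a vector of sup norm }o_P(1),\tag{27}$$

uniformly in $t$.

Let $E(t)$ be the largest difference between an inner product of $\boldsymbol\mu$ and the $\mathbf w(t')$, $t'\le t$, and the corresponding inner product of $\mu$ and the $w_{t'}$. Round the times down to the grid, using (22) and Lemma 1(a). Pass from $\mathbf w$ to the chosen reference process, then to its limiting model by Lemma 2(a), and then to the closed-loop model by Lemma 1(b). For $tp<i_*$ this gives

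$$E(t)^2\le o_\delta+C\int_0^t|\vartheta(q)-\theta(w_{\tau(q)})|^2dq\le o_\delta+C\int_0^tE(q)^2dq.$$

The second inequality uses (26) and the fact that $\theta(w)$ is a Lipschitz function of $(\langle\mu,w\rangle,|w|^2)$. By Gronwall's inequality,

$$E(t)\le o_\delta\qquad(tp<i_*).\tag{28}$$

Suppose that $i_*<\infty$. Since $\tau_{i_*}p<i_*$, both (27) and (28) apply at time $\tau_{i_*}$. We check (23) at $i_*$ for small $\delta$.

- The third condition holds by the definition of $B_i$ and the choice of $\tau''$.
- The second follows from (27), because $|B_{i_*}|$ is bounded in $p$.
- Under Assumption 3(i), the first follows from (28) and Lemma 3(b). Under Assumption 3(ii), it holds because the run has agreed with Algorithm 1 so far.

Hence $\mathbb P(i_*<\infty)$ vanishes as $p\to\infty$ and then $\var\!\!\!\phantom{a}\varepsilon\to0$.

The law of the modified run depends on neither $\varepsilon$ nor $\delta$, so we may let both tend to zero. Whp the modification is never used. By (27) and (28), $\sup_t\|\mathbf w(t)\|_\infty$ and $E(\alpha_+)$ tend to zero in probability.

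Under either form of Assumption 3, all $\mathbf w(t_k)$ then have norms in $(R_-,R_+)$ whp, and so do all $w_{t_k}$ for large $p$. By strong convexity on the ball, the $\mathbf w(t_k)$ are the unique minimizers of Algorithm 1. Lemma 3 gives existence and uniqueness for (5) and proves (6).

Finally, the Berry–Esseen inequality gives

$$\big|\mathrm{Err}(\mathbf w)-Q(\boldsymbol\mu^{\mathsf T}\mathbf w/|\mathbf w|)\big|\le C\|\mathbf w\|_\infty/|\mathbf w|,$$

so (7) follows from (6). ∎

**Proof of Corollary 1.** The two schedules agree outside $(t_0,t_T]$, and $\int_{t_0}^{t_T}(q-\tau(q))\,dq=\frac12\sum_{k\ge1}\alpha_k^2$. Therefore

$$\|\tau-\tilde\tau\|_{L^1}\le\tfrac12\sum_{k\ge1}\alpha_k^2+\tfrac12\sum_{k\ge1}\tilde\alpha_k^2.$$

Apply (14), whose constant does not involve the noise law, together with Lemma 3 and Theorem 1. The claim follows because $w\mapsto Q(\langle\mu,w\rangle/|w|)$ is Lipschitz on $\{|w|\ge R_-\}$. ∎
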